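# Decentralized gradient methods: a one-step proof of the topology bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In consensus-based training, workers average their models with their neighbors and correct them with local stochastic subgradients. Neglia, Xu, Towsley, and Calbi (2020) proved an error bound that explains why the communication graph often matters less than its spectral gap suggests. Their argument solves the recursion and follows every past subgradient through the eigenspaces of the powers of the consensus matrix. We show that it suffices to look at one iteration. With a suitable potential, three elementary inequalities add up to a telescoping one. This gives the full finite-horizon bound, with one term smaller by a factor $\sqrt M$, where $M$ is the number of workers.

## 1 INTRODUCTION

Large machine learning models are trained by many workers, each holding part of the data. In consensus-based methods a worker communicates only with its neighbors, so the workers' models drift apart. Classic guarantees charge a price for this drift that is inversely proportional to the spectral gap of the network. Yet rings and cliques often need about the same number of iterations in practice (Lian et al., 2017).

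The main result of Neglia et al. (2020, Proposition 3.1) narrows this discrepancy. It shows that the price depends on how much the subgradients differ across workers, and on a coefficient $\alpha$ that describes how these differences are spread over the spectrum. We revisit that result and make two contributions:

1. we prove it with a potential that looks one averaging step ahead, so that no powers of the consensus matrix and no separate bound on the consensus error are needed;
2. we observe that the same proof removes a factor $\sqrt M$ and extends to matrices that are not normal.

Section 2 sets up the problem and reviews earlier proofs. Section 3 states the result and explains the potential, and Sect. 4 concludes. Appendices A and B contain the entire proof. Appendix C clarifies one hypothesis.

## 2 NOTATION AND BACKGROUND

The $M$ workers are the nodes of a directed graph $\mathcal G$ and wish to minimize $F(w)=\sum_{j=1}^M F_j(w)$ over $\mathbb R^n$. At iteration $k$, node $j$ holds an estimate $w_j(k)$ and draws a stochastic subgradient of $F_j$ at that point. Let $W_k$ and $G_k$ be the $n\times M$ matrices with these estimates and subgradients as columns. From a fixed $W_0$, the distributed subgradient method with learning rate $\eta>0$ computes

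$$W_{k+1}=W_kA-\eta G_k. \tag{1}$$

The consensus matrix $A$ is positive on the diagonal and on the edges of $\mathcal G$, and zero elsewhere.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. For an $n\times M$ matrix $Z$, let

$$\overline Z=Z\,\mathbf 1\mathbf 1^{\top}/M,\qquad \Delta Z=Z-\overline Z .$$

The map $Z\mapsto\overline Z$ is an orthogonal projection. Each column of $\overline W_k$ is the network average $\bar w_k=\frac1M\sum_j w_j(k)$, and $\|\Delta W_k\|$ is the *consensus error*.

The usual analysis of (1) goes back to Nedić and Ozdaglar (2009) and has two stages. One first bounds the consensus error by solving its recursion, and then inserts the result into a descent inequality for $\bar w_k$. Nedić et al. (2018, Thm. 8), Olshevsky (2020), and Wu et al. (2026) use this plan for (1) and its variants, with a uniform bound on the subgradients. Neglia et al. (2020, Appendix D) refine the first stage by treating each eigenspace separately. Theirs is the only proof of the refined bound known to us.

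Other techniques are available for smooth objectives. Yuan et al. (2016) use a Lyapunov function with a quadratic penalty on disagreement, and Larsson and Michelusi (2025) simplify the strongly convex case through contraction mappings. Takezawa et al. (2026) obtain rates that depend on the whole spectrum, using an estimate of how averaging acts on gradient noise. These results do not cover the nonsmooth setting considered here.

## 3 ANALYSIS

We adopt the assumptions of Neglia et al. (2020):

- **A1** each $F_j:\mathbb R^n\to\mathbb R$ is convex;
- **A2** $F$ attains its minimum $F^*$ on a non-empty set $\mathbb W^*$;
- **A3** $\mathcal G$ is strongly connected;
- **A4** $A$ is doubly stochastic and normal;
- **A5** $\mathbb E\|G_k\|^2\le E$ for all $k$.

Let $S_k$ be the conditional expectation of $G_k$ given the past. Its $j$-th column is a subgradient of $F_j$ at $w_j(k)$. Let $\tilde S_k$ be the corresponding matrix of subgradients at $\bar w_k$. The constants in the bound satisfy, for all $k$,

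$$\|\Delta W_0\|^2=R_{\rm sp},\qquad \mathbb E\|\Delta G_k\|^2\le E_{\rm sp},\qquad \|S_k\|,\ \|\tilde S_k\|\le H. \tag{2}$$

Neglia et al. introduce $H$ as a bound on $S_k$, and apply it also to $\tilde S_k$ in their Lemma D.3. We state both uses, because the result is false without the second (Appendix C).

Write the spectral decomposition of $A$ as $\sum_{q=1}^Q\lambda_qP_q$, with distinct eigenvalues ordered so that $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_Q|$, and put $\lambda=|\lambda_2|$. Let $e_2,\dots,e_Q\ge0$ satisfy

$$\sum_{q=2}^{l}\mathbb E\|(\Delta G_k)P_q\|^2\le E_{\rm sp}\sum_{q=2}^{l}e_q\qquad(2\le l\le Q,\ k\ge0). \tag{3}$$

This covers both descriptions of the $e_q$ given by Neglia et al. In their main text, $e_q$ bounds the fraction of energy in the $q$-th eigenspace, so (3) holds term by term. In their Appendix D, $e_2+\dots+e_l$ is the supremum over $k$ of the left side of (3), divided by a number that is at most $E_{\rm sp}$. As they do, we set

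$$\alpha=\Big(\sum_{q=2}^Q e_q\,|\lambda_q/\lambda_2|^2\Big)^{1/2}\ \text{ if }\lambda\ne0,\qquad \alpha=1\ \text{ if }\lambda=0 .$$

**Proposition 3.1.** *Assume A1–A5. For every $\eta>0$ and $K\ge1$, the average model $\hat w=\frac1K\sum_{k=0}^{K-1}\bar w_k$ satisfies*

$$
\begin{aligned}
\mathbb E F(\hat w)-F^*\le{}&\frac{M}{2\eta K}\operatorname{dist}(\bar w_0,\mathbb W^*)^2+\frac{\eta E}{2}+\frac{2H\sqrt{R_{\rm sp}}}{K}\,\frac{1-\lambda^K}{1-\lambda}\\
&+2\eta H\sqrt{E_{\rm sp}}\left((1-\alpha)\frac{K-1}{K}+\frac{\alpha}{1-\lambda}\Big(1-\frac1K\,\frac{1-\lambda^K}{1-\lambda}\Big)\right).
\end{aligned}\tag{4}
$$

The bound of Neglia et al. is (4) with the third term multiplied by $\sqrt M$, so it follows at once. The proof (Appendix B) uses only three properties of $A$, which are checked in Appendix A. For all $Z$ and $k$,

$$\overline{ZA}=\overline Z,\qquad \|\Delta(ZA)\|\le\lambda\|\Delta Z\|,\qquad \mathbb E\|\Delta(G_kA)\|\le\alpha\lambda\sqrt{E_{\rm sp}}. \tag{5}$$

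Normality serves only to express these properties through eigenvalues.

**Corollary 3.2.** *Replace A3–A4 by the assumption that $A$ is doubly stochastic and that $A-\mathbf 1\mathbf 1^\top/M$ has spectral norm $\lambda<1$. Then (4) holds for every $\alpha$ that satisfies the last inequality in (5).*

Three remarks explain the argument.

**The role of $\alpha$.** By (5), a fresh subgradient contributes a disagreement of at most $\sqrt{E_{\rm sp}}$. Its first averaging step multiplies this bound by $\alpha\lambda$, and each later step multiplies it by $\lambda$. Only the first step needs special treatment.

**The potential.** Let $s_m=1+\lambda+\dots+\lambda^{m-1}$, with $s_0=0$. When $m$ iterations remain, we measure disagreement by the seminorm

$$N_m(Z)=\|\Delta Z\|+s_{m-1}\|\Delta(ZA)\|\quad(m\ge1),\qquad N_0=0. \tag{6}$$

The first summand is the present disagreement. The second is a reserve for the remaining iterations, computed after one averaging step. Let $w^*$ be the minimizer closest to $\bar w_0$, and let $W^*=w^*\mathbf 1^\top$. The potential is

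$$V_m(Z)=\frac1{2\eta}\|\overline Z-W^*\|^2+2H\,N_m(Z). \tag{7}$$

Passing from $V_{m+1}$ to $V_m$ releases $2H\|\Delta W_k\|$. This is exactly the cost of taking subgradients at the local estimates rather than at their average. The consensus error therefore cancels and never has to be estimated.

**Relation to earlier proofs.** Potential arguments for first-order methods are classical; see Bansal and Gupta (2019) and Taylor and Bach (2019). Inequalities (10) and (11) below are a matrix form of the argument of Nedić and Ozdaglar (2009, Lemma 5), which Neglia et al. also follow. What we add is the seminorm (6). Its triangle inequality (12) replaces the explicit solution of (1) and both consensus estimates of Neglia et al. (Lemma D.1 and Corollary D.2). The spectral expansion of the powers of $A$ and their auxiliary sequence $\alpha(h)$ disappear with them.

## 4 CONCLUSIONS

The refined topology bound follows from the telescoping argument of the centralized subgradient method, once one seminorm is added to the potential. The network enters only through the effect of a single averaging step. In particular, $\alpha\lambda$ can be read as the contraction that this step achieves on the subgradients actually drawn, a quantity that can be measured without computing eigenvectors.

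## A Linear algebra reminders

We use two textbook facts (Meyer, 2000, Chs. 7–8). The spectral projectors of a normal matrix are Hermitian, mutually orthogonal, and sum to the identity. An irreducible stochastic matrix with positive diagonal has $1$ as a simple eigenvalue, and its other eigenvalues have modulus less than $1$. Thus A3–A4 give $P_1=\mathbf 1\mathbf 1^\top/M$ and $\lambda<1$.

We now check (5). The first property follows from $A\mathbf 1=\mathbf 1$. Since $\Delta(ZA)=\sum_{q\ge2}\lambda_q(\Delta Z)P_q$, Pythagoras' theorem gives the second:

$$\|\Delta(ZA)\|^2=\sum_{q\ge2}|\lambda_q|^2\,\|(\Delta Z)P_q\|^2\le\lambda^2\|\Delta Z\|^2 .$$

For the third, multiply (3) by $|\lambda_l|^2-|\lambda_{l+1}|^2\ge0$, with $\lambda_{Q+1}=0$, and sum over $l$. By the equality just displayed, the result is

$$\mathbb E\|\Delta(G_kA)\|^2\le E_{\rm sp}\sum_{q\ge2}e_q|\lambda_q|^2=\alpha^2\lambda^2E_{\rm sp}.$$

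Now apply $\mathbb EX\le(\mathbb EX^2)^{1/2}$.

## B Convergence results

Put $c_0=0$ and $c_m=1+\alpha\lambda s_{m-1}$ for $m\ge1$. Inserting (2) and (5) in (6), and using $1+\lambda s_{m-1}=s_m$, we get

$$N_m(Z)\le s_m\|\Delta Z\|,\qquad \mathbb E\,N_m(G_k)\le c_m\sqrt{E_{\rm sp}}. \tag{8}$$

Both inequalities also hold, trivially, for $m=0$.

**Lemma B.1.** *For all $k,m\ge0$,*

$$\mathbb EF(\bar w_k)-F^*+\mathbb EV_m(W_{k+1})\le\mathbb EV_{m+1}(W_k)+\frac{\eta E}2+2\eta H\sqrt{E_{\rm sp}}\;c_m. \tag{9}$$

*Proof.* Let $U=\overline W_k-W^*$. Apply the subgradient inequality to $F_j(\bar w_k)-F_j(w_j(k))$ and to $F_j(w_j(k))-F_j(w^*)$, and sum over $j$. Since $W_k-W^*=U+\Delta W_k$, Cauchy–Schwarz and (2) give

$$F(\bar w_k)-F^*\le-\langle\tilde S_k,\Delta W_k\rangle+\langle S_k,W_k-W^*\rangle\le\langle S_k,U\rangle+2H\|\Delta W_k\|. \tag{10}$$

By (1) and (5), $\overline W_{k+1}-W^*=\overline{U-\eta G_k}$. An orthogonal projection does not increase the norm, so

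$$\frac1{2\eta}\|\overline W_{k+1}-W^*\|^2\le\frac1{2\eta}\|U\|^2-\langle G_k,U\rangle+\frac\eta2\|G_k\|^2. \tag{11}$$

Apply the triangle inequality for $N_m$ to (1), and then use (8) with $Z=W_kA$:

$$N_m(W_{k+1})\le s_m\|\Delta(W_kA)\|+\eta N_m(G_k)=N_{m+1}(W_k)-\|\Delta W_k\|+\eta N_m(G_k). \tag{12}$$

Add (10), (11), and $2H$ times (12), and take expectations. The terms $\|\Delta W_k\|$ cancel. Also $\mathbb E\langle S_k-G_k,U\rangle=0$, because $U$ is determined by the past. Bounding the two remaining terms in $G_k$ by A5 and (8) gives (9). All expectations are finite, since A5 and (1) make each $W_k$ square integrable. ∎

### B.1 Proof of Proposition 3.1

Sum (9) over $k=0,\dots,K-1$ with $m=K-1-k$. The potentials telescope and $V_0\ge0$. By convexity of $F$,

$$K\big(\mathbb EF(\hat w)-F^*\big)\le V_K(W_0)+\frac{K\eta E}{2}+2\eta H\sqrt{E_{\rm sp}}\sum_{m=1}^{K-1}c_m .$$

By (8),

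$$V_K(W_0)\le\frac M{2\eta}\operatorname{dist}(\bar w_0,\mathbb W^*)^2+2H\sqrt{R_{\rm sp}}\;s_K.$$

Finally, $s_m=\frac{1-\lambda^m}{1-\lambda}$ and $c_m=1-\alpha+\alpha s_m$ for $m\ge1$, so

$$\sum_{m=1}^{K-1}c_m=(1-\alpha)(K-1)+\alpha\,\frac{K-s_K}{1-\lambda}.$$

Dividing by $K$ gives (4). ∎

### B.2 Proof of Corollary 3.2

Double stochasticity gives $\overline{ZA}=\overline Z$ and $\Delta(ZA)=(\Delta Z)(A-\mathbf 1\mathbf 1^\top/M)$. Hence (5) holds, and the proof above used nothing else about $A$. ∎

## C Toy example

This example is not part of the proof. It shows that $H$ must bound $\tilde S_k$ as well as $S_k$.

Take $M=2$, $n=1$, $A=\mathbf 1\mathbf 1^\top/2$, $\eta=1$, and $W_0=(-1,1)$. For $L>0$, let

$$F_1(w)=w+L\max\{0,\,w+\tfrac12\},\qquad F_2(w)=-w .$$

With exact gradients, $G_k=(1,-1)$ and $W_k=(-1,1)$ for every $k$. Hence $\hat w=0$ and $F(\hat w)-F^*=L/2$.

Assumptions A1–A5 hold with $E=E_{\rm sp}=R_{\rm sp}=2$, $\lambda=0$, and $\operatorname{dist}(\bar w_0,\mathbb W^*)=\frac12$. If $H$ had to bound only $S_k$, we could take $H=\sqrt2$. The right side of (4) would then be less than $7$ for every $K$, even with the extra factor $\sqrt M$. The bound would therefore fail for $L\ge14$.
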